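# Curved constraints save broadcasts in event-triggered distributed online optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the shape of the constraints affects how often agents must communicate in distributed online convex optimization. With $T$ iterations, $K$ communication rounds and linear losses, the optimal dimension-free network regret over boxes is of order $T/\sqrt K$. We show that it is $\Theta(\sqrt T+T\log K/K)$ under strongly convex constraints, and $\Theta(\sqrt T+TK^{-q/(2q-2)})$ under constraints that are uniformly convex of order $q>2$. A deterministic first-order event-triggered algorithm attains these rates over time-varying directed graphs with private time-varying constraints. Its cumulative constraint violation is optimal up to a logarithm. The lower bounds hold for every randomized triggering rule. We also determine the rate of deterministic protocols for smooth losses and, for linear losses and $K\le\sqrt T$, the dynamic network regret up to a logarithm.

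**Keywords:** Communication complexity; cumulative constraint violation; event-triggered communication; uniform convexity

## 1. Introduction

In distributed online convex optimization, agents observe private losses and try to make decisions that are good for the whole network. Event-triggered schemes let an agent stay silent until its state has moved far enough [3]. Building on [2], Zhang et al. [1] apply this idea to time-varying inequality constraints and directed graphs. With suitable thresholds they obtain $\mathcal O(\sqrt T)$ static network regret and $\mathcal O(T^{3/4})$ network cumulative constraint violation, but they do not bound the number of broadcasts. The recent trigger for coupled constraints in [4] fires with probability bounded below, so it communicates linearly often.

When communication is counted, the reference rate is $T/\sqrt K$. Wan et al. [5, 6] prove this lower bound for the regret of a single agent. For the related centralized problem with $K$ switches, randomization gives $\tilde{\mathcal O}(\sqrt T+\sqrt p\,T/K)$ in dimension $p$ [7], which is an improvement only when $p<K$. For general convex constraints, the centralized algorithm of [8] has $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt T\log T)$ violation.

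The authors of [1] treat boxes and balls as equally simple decision sets. For a centralized learner they are, since both give regret $\Theta(\sqrt T)$. However, the regret in [1] is averaged over the agents, and its agents keep moving between broadcasts. We show that with these two features, the curvature of the constraints determines the cost of communication.

The contributions are as follows.

- Theorem 1 gives an algorithm whose triggering threshold shrinks when an agent comes close to a constraint. For linear losses and strongly convex constraints, regret and violation are both $\mathcal O(\sqrt T)$ with $\mathcal O(\sqrt T\log T)$ communication rounds. To our knowledge, no dimension-free network regret bound below $T/\sqrt K$ was known for adversarial linear losses.
- Theorem 2 shows that the regret rates for linear losses are exact, including the logarithm, and that a box needs $\Omega(T)$ rounds for $\mathcal O(\sqrt T)$ regret. Theorem 3 gives the matching bound for nonlinear losses.
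- Theorem 4 shows that for path-length $P$ the dynamic network regret is $T(P/K)^{q/(2q-1)}$, up to a logarithm, when $K\le\sqrt T$.

Several ingredients are borrowed.

- Curved sets help a centralized learner that has favorable data [10] or hints [9]. The surrogate loss in Theorem 4 follows the idea of [9], with local gradients acting as hints.
- Analyzing the average of local iterates is standard for local SGD, where the exponent $2/3$ also appears [11]. Local safe regions come from geometric monitoring [12].
- Polyak steps on a tightened constraint are used in [13]. The exponent $q/(2q-2)$ is known from minimizing uniformly convex functions [14].
- Theorem 4 uses tools from [16, 17, 18] and the partition strategy of [15].

Section 2 formulates the problem, Section 3 presents the algorithm and metrics, and Section 4 states the results. Section 5 gives an example and Section 6 concludes. Proofs are in the appendices.

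**Notations:** $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, and $\mathbb B$ is the closed unit ball of $\mathbb R^p$. The projection onto $\mathbb X$ is $\mathcal P_{\mathbb X}$, and $[\cdot]_+$ is the positive part. We write $x^{(k)}$ for a coordinate of $x$ and $\mathbf e_k$ for the corresponding unit vector. Constants in $\mathcal O$ and $\Omega$ depend only on the curvature parameters $\sigma$ and $q$, except that they may also depend on the network when it is said to be fixed. They never depend on $p$.

## 2. Problem formulation and motivation

There are $n\ge2$ agents and a known horizon $T$. At iteration $t$, agent $i$ selects $x_{i,t}\in\mathbb X$ and then privately learns a loss $f_{i,t}$ and a constraint function $g_{i,t}$. It may then broadcast a message, which reaches its out-neighbors in the directed graph $\mathcal G_t$ before iteration $t+1$. The global functions are $f_t=\frac1n\sum_jf_{j,t}$ and $g_t=(g_{1,t},\dots,g_{n,t})$. We take $g_{i,t}$ scalar, since several constraints can be replaced by their maximum.

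Fix $q\ge2$ and $0<\sigma\le2^{1-q}$. Call $g:\mathbb B\to\mathbb R$ *curved* if every $x\in\mathbb B$ has a vector $\partial g(x)$ of norm at most $1$ such that
$$g(y)\ge g(x)+\langle\partial g(x),y-x\rangle+\sigma\|y-x\|^q\qquad\forall y\in\mathbb B.\tag{1}$$
The case $q=2$ is strong convexity. Curved functions are convex and $1$-Lipschitz, and a finite maximum of curved functions is curved.

**Assumption 1.**

(i) $\mathbb X=\{x\in\mathbb B:g_0(x)\le0\}$ for a known curved function $g_0$.

(ii) The private constraints $g_{i,t}$, if present, are curved. The set $\mathbb X^*$ of points of $\mathbb X$ that satisfy all of them is nonempty.

(iii) The losses are convex with $\|\partial f_{i,t}\|\le1$. For a known $L\in[0,\infty]$ and all $x,y\in\mathbb X$,
$$f_{i,t}(y)\le f_{i,t}(x)+\langle\partial f_{i,t}(x),y-x\rangle+\tfrac L2\|y-x\|^2 .$$

Thus $L=0$ means linear losses, and $L=\infty$ imposes no smoothness. No Slater condition is assumed.

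The function $(\|x\|^2-1)/2$ is curved, and we replace $g_0$ by its maximum with this function. Then $g_0\ge-1/2$, and $g_0(v)\le-r\le0$ implies $\|v\|\le1-r$. Hence
$$g_0(v)\le-r,\quad\|w-v\|\le r\quad\Longrightarrow\quad w\in\mathbb X.\tag{2}$$

**Assumption 2.** For a known integer $B$, the union of any $B$ consecutive graphs $\mathcal G_t$ is strongly connected.

Put $D=(n-1)B$. A message that all its holders keep rebroadcasting gains a new holder every $B$ iterations, so it reaches everyone within $D$ iterations.

In a *protocol*, an agent's decisions, broadcast times and messages are arbitrary functions of the time, its own revealed functions and the messages it has received. In particular, silence may carry information. A randomized protocol may also use a shared random seed.

A *communication round* is an iteration in which some agent broadcasts. A protocol has *budget* $K$ if it uses at most $K$ such rounds on every instance, in expectation if it is randomized. The total number of triggers lies between the number of communication rounds and $n$ times that number. We ask how the best performance at budget $K$ depends on $q$ and $L$.

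## 3. Distributed event-triggered algorithm with constraint-driven thresholds

### 3.1. Algorithm description

Time is divided into blocks of $\Delta\ge2D$ iterations. Two separate copies of Algorithm 1 handle the odd and the even blocks, so that one can communicate while the other plays. Each copy has a common center $v\in\mathbb X$, a common threshold $\tau$ and local iterates $w_i$. Let
$$\gamma=2-2/q\in[1,2).$$

> **Algorithm 1** (one copy)
>
> **Input:** $\Delta$, an initial threshold $\tau_0\le1/4$ and a tolerance $\varepsilon>0$.
>
> **Cut$(g,x)$:** Put $\delta=g(x)+5\tau$. Set
> $$v\leftarrow\mathcal P_{\mathbb X}\big(v-\delta\,\partial g(x)\big),\qquad\tau\leftarrow(1-\sigma\delta^\gamma/16)\,\tau.$$
>
> **Reset:** While $g_0(v)+4\tau>\varepsilon$, apply Cut$(g_0,v)$. Then set every $w_i\leftarrow v$.
>
> **Initialize:** Take a common $v\in\mathbb X$, set $\tau=\tau_0$, and Reset.
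>
> **For each block of this copy:**
>
> 1. At each iteration $t$, agent $i$ plays $x_{i,t}=\mathcal P_{\mathbb X}(w_i)$ and sets $w_i\leftarrow w_i-\frac\tau\Delta\partial f_{i,t}(x_{i,t})$.
> 2. At the end of the block, agent $i$ triggers if $\|w_i-v\|\ge\tau$, or if $g_{i,t}(x_{i,t})+4\tau>\varepsilon$ for some $t$ in the block.
> 3. If some agent triggers, the agents exchange records and all perform the following steps.
>    - Set $v\leftarrow\mathcal P_{\mathbb X}(\frac1n\sum_iw_i)$.
>    - Let $(g,x)=(g_{j,t},x_{j,t})$ maximize $g_{j,t}(x_{j,t})$ over all agents and the block, with ties broken by index. If $g(x)+4\tau>\varepsilon$, apply Cut$(g,x)$.
>    - Reset.

An agent's record consists of its index, $w_i$, its largest constraint value in the block, and the corresponding subgradient. The exchange uses the first $2D$ iterations of the next block. During them, every agent that has triggered or received a message broadcasts all the records it holds. Everyone is active after $D$ iterations, and everyone holds all records after $2D$.

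The algorithm uses the private functions only through values and subgradients at the agent's own decisions. Unlike the algorithm of [1], it needs no doubly stochastic weights, but it reads unclipped constraint values and relays up to $n$ records per message.

The idea is that, for linear losses, network regret depends only on the average decision. While no projection is active, that average performs centralized gradient descent without any communication. Cuts move the center inward to keep this true, and curvature allows each cut to shrink the room the agents need.

### 3.2. Performance metrics

As in [1, 2], for a benchmark $y_{[T]}=(y_1,\dots,y_T)$ define
$$\text{Net-Reg}(y_{[T]})=\frac1n\sum_{i,t}f_t(x_{i,t})-\sum_tf_t(y_t),\qquad\text{Net-CCV}=\frac1n\sum_{i,t}\|[g_t(x_{i,t})]_+\|.$$
The path-length is $P_T=\sum_{t<T}\|y_{t+1}-y_t\|$. Without an argument, Net-Reg denotes the static network regret, which is the maximum over constant benchmarks $u\in\mathbb X^*$.

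## 4. Performance analysis

The rates are expressed through
$$\Gamma_q(N)=\begin{cases}\log N/N,&q=2,\\N^{-q/(2q-2)},&q>2,\end{cases}\qquad\Sigma_L(N)=\min\{L^{1/3}N^{-2/3},\,N^{-1/2}\}.$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $6D\le K\le T$. Run Algorithm 1 with
$$\Delta=\Big\lceil\frac{2DT}K\Big\rceil,\quad N=\frac T\Delta,\quad\varepsilon=N^{-1/\gamma},\quad\tau_0=\frac14\min\Big\{1,\frac\Delta{\sqrt T},\frac1{N\Sigma_L(N)}\Big\},$$
where $1/0=\infty$. Then $N\ge K/(3D)$, the algorithm has budget $K$, and
$$\text{Net-Reg}=\mathcal O\big(\sqrt T+T\,\Gamma_q(N)+T\,\Sigma_L(N)\big),\tag{3}$$
$$\text{Net-CCV}=\mathcal O\big(\sqrt n\,T\,(\log N/N)^{q/(2q-2)}\big).\tag{4}$$

**Remark 1.** The bounds hold on every instance, and hence against adaptive adversaries. On a fixed network with $q=2$ and $K=T$, they give $\mathcal O(\sqrt T)$ regret and $\mathcal O(\log T)$ violation, even for nonsmooth losses.

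We next show that no triggering rule improves the dependence on curvature.

**Theorem 2.** Let $2\le K\le T/50$ and $\sigma\le2^{2-q}/(q+2)$, and fix any graph sequence. Each setting below has dimension at most $4K$. In each of them, every randomized protocol with budget $K$ has an instance with linear losses, fixed in advance, on which the stated bound holds in expectation.

(i) There is a curved $g^*$ such that, on $\mathbb X=\{g^*\le0\}$ without private constraints,
$$\text{Net-Reg}=\Omega\big(\sqrt T+T\,\Gamma_q(K)\big).$$
If instead $\mathbb X=\mathbb B$ and all $g_{i,t}=g^*$, the same bound holds for $\text{Net-Reg}+\text{Net-CCV}$.

(ii) On $\mathbb B$, with zero losses and curved private constraints, $\text{Net-CCV}=\Omega(TK^{-q/(2q-2)})$.

(iii) On the box $[-K^{-1/2},K^{-1/2}]^K$ without private constraints, $\text{Net-Reg}=\Omega(T/\sqrt K)$.

For deterministic protocols, the saving also requires smooth losses and the averaging over agents.

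**Theorem 3.** Let $K\le T/2$ and $\mathbb X=\mathbb B\subset\mathbb R^K$, with no private constraints. Every deterministic protocol with budget $K$ has

(i) for each $L\ge1/K$, an instance with $\text{Net-Reg}\ge T\,\Sigma_L(K)/192$;

(ii) an instance with linear losses on which $\sum_tf_t(x_{n,t})-\min_{u\in\mathbb B}\sum_tf_t(u)\ge T/(12\sqrt K)$.

**Corollary 1.** On a fixed network with $6D\le K\le T$ and $\sigma\le2^{2-q}/(q+2)$, the minimax static network regret of deterministic protocols under Assumption 1, over all dimensions, is
$$\Theta\big(\sqrt T+T\,\Gamma_q(K)+T\,\Sigma_L(K)\big).$$
For $L=0$, the same holds for randomized protocols. The orders in the following table are exact.

| Losses | Constraints | Regret | Rounds needed for $\mathcal O(\sqrt T)$ regret |
|---|---|---|---|
| linear | box | $T/\sqrt K$ | $T$ |
| linear | curved, $q>2$ | $\sqrt T+TK^{-q/(2q-2)}$ | $T^{1-1/q}$ |
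| linear | strongly convex | $\sqrt T+T\log K/K$ | $\sqrt T\log T$ |
| $L=1$ (deterministic protocols) | strongly convex | $\sqrt T+TK^{-2/3}$ | $T^{3/4}$ |

**Remark 2.** By Theorem 2(ii), the violation bound (4) is optimal on a fixed network up to a factor $(\log K)^{q/(2q-2)}$. For $q=2$ and $L=0$, Theorem 2(i) shows that the logarithm cannot be removed from both (3) and (4).

Finally, curvature also helps against moving benchmarks, with a different exponent.

**Theorem 4.** Suppose Assumptions 1 and 2 hold with $L=0$ and no private constraints. Let $6D\le K\le\sqrt T$ and $1\le P\le K$, and let $N$ be as in Theorem 1.

(i) There is a deterministic protocol with budget $K$ such that every benchmark in $\mathbb X$ with $P_T\le P$ satisfies
$$\text{Net-Reg}(y_{[T]})=\mathcal O\big(T\,(P\log N/N)^{q/(2q-1)}\big).$$
For $q=2$, the protocol does not need to know $P$.

(ii) Under the conditions of Theorem 2, there is a set $\mathbb X$ on which every randomized protocol with budget $K$ has expected regret $\Omega(T(P/K)^{q/(2q-1)})$, for some instance and some benchmark with $P_T\le P$.

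## 5. Illustrative example

This example is analytical. Take the distributed online regression problem of [1] with bounded data. Replace its box by a ball, and its linear constraints by range constraints $\|x-b_{i,t}\|^2\le r_{i,t}^2$ that have a common feasible point. After rescaling, Assumption 1 holds with $q=2$ and constant $L$.

On a fixed network, Algorithm 1 with $K=\lceil T^{3/4}\rceil$ has $\mathcal O(\sqrt T)$ static regret and $\mathcal O(T^{1/4}\log T)$ violation. At the same regret, the general analysis of [1] gives $\mathcal O(T^{3/4})$ violation and no sublinear bound on communication.

## 6. Conclusions

The curvature of the constraints does not change the centralized minimax regret. It nevertheless changes the communication needed to reach that regret, from $T$ rounds to $\sqrt T\log T$. Four questions remain open:

- the logarithmic gap in (4);
- the rate of randomized protocols for nonlinear losses;
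- dynamic regret with private constraints or with $K>\sqrt T$;
- the optimal dependence on $n$ and $B$.

## Appendix A. Preliminary lemmas

We use the inequality
$$r^q\ge\rho^{q-2}r^2-\rho^q\qquad(r\ge0,\ \rho>0),\tag{A.1}$$
which follows by considering $r\ge\rho$ and $r<\rho$ separately.

Fix $u\in\mathbb X^*$ and one copy of Algorithm 1, and let $\bar w=\frac1n\sum_iw_i$. Define the potential
$$\Phi=\frac\Delta{2\tau}\|\bar w-u\|^2,$$
with $v$ in place of $\bar w$ during initialization and after the averaging in Step 3. The projection in that averaging does not increase $\Phi$. We call $\delta$ the *depth* of a cut. Every cut made by the algorithm has $\delta>\tau+\varepsilon$.

**Lemma 1.** Suppose Cut$(g,x)$ is applied with $g$ curved, $g(u)\le0$, $\tau\le1/4$, $\|x-v\|\le4\tau$ and $\delta>0$. Then $\theta:=\sigma\delta^\gamma/16\le1/2$, and $\Phi$ increases by at most
$$\Delta\Big(19\delta-\frac{\delta^2}{4\tau}\Big).$$

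*Proof.* Since $g(x)\le g(u)+2$, we have $\delta\le4$, and so $\theta\le\sigma\le1/2$. By (1),
$$\langle\partial g(x),v-u\rangle\ge g(x)+\sigma\|x-u\|^q-4\tau=\delta-9\tau+\sigma\|x-u\|^q.$$
The new center $v^+$ therefore satisfies
$$\|v^+-u\|^2\le\|v-u\|^2-\delta^2+18\delta\tau-2\delta\sigma\|x-u\|^q.$$
Apply (A.1) with $\rho^q=\delta/2$, and then use $\|v-u\|^2\le2\|x-u\|^2+32\tau^2$. This gives
$$2\delta\sigma\|x-u\|^q\ge2\theta\|x-u\|^2-\frac{\delta^2}2\ge\theta\|v-u\|^2-32\theta\tau^2-\frac{\delta^2}2.$$
Moreover, $32\theta\tau^2\le\delta^\gamma\tau^2\le4\delta\tau^2\le\delta\tau$. Thus
$$\|v^+-u\|^2\le(1-\theta)\|v-u\|^2+19\delta\tau-\delta^2/2.$$
Multiply by $\Delta/(2(1-\theta)\tau)$ and use $1\le(1-\theta)^{-1}\le2$. ∎

**Lemma 2.** Every cut of Algorithm 1 satisfies the hypotheses of Lemma 1, and every Reset terminates. At each iteration, $\|x_{i,t}-x_{j,t}\|\le4\tau$ and
$$\frac1n\sum_if_t(x_{i,t})-f_t(u)\le\Phi-\Phi^++\varepsilon+\frac{\tau}{2\Delta}+8\min\{L\tau^2,\tau\},$$
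where $\Phi$ and $\Phi^+$ are the potentials before and after the local steps.

*Proof.* Each block starts with $\|w_i-v\|<\tau$, and $w_i$ moves by at most $\tau$ during it. Hence every $w_i$, every decision and $\mathcal P_{\mathbb X}(\bar w)$ lie within $2\tau$ of $v$. This gives the disagreement bound. It also gives $\|x-v\|\le4\tau$ for the private cut in Step 3. The cuts in Reset have $x=v$.

By induction, Lemma 1 applies to every cut, and $\tau$ stays in $(0,1/4]$. Each cut multiplies $\tau$ by at most $1-\sigma\varepsilon^\gamma/16$. Since $g_0(v)\le0$, Reset stops at the latest when $4\tau\le\varepsilon$.

During play, $g_0(v)\le\varepsilon-4\tau$. If $2\tau>\varepsilon$, then $w_i\in\mathbb X$ by (2). Otherwise $\|x_{i,t}-w_i\|\le\|v-w_i\|\le\varepsilon$. In both cases the average decision $\bar x$ satisfies $\|\bar x-\bar w\|\le\varepsilon$.

Let $d_j=\partial f_{j,t}(x_{j,t})$ and $\bar d=\frac1n\sum_jd_j$. Assumption 1(iii) and the disagreement bound give
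$$f_{j,t}(x_{i,t})-f_{j,t}(u)\le\langle d_j,x_{i,t}-u\rangle+8\min\{L\tau^2,\tau\}.$$
Averaged over $i$ and $j$, the inner product is $\langle\bar d,\bar x-u\rangle\le\langle\bar d,\bar w-u\rangle+\varepsilon$. Finally, $\bar w^+=\bar w-\frac\tau\Delta\bar d$ implies
$$\langle\bar d,\bar w-u\rangle=\Phi-\Phi^++\frac\tau{2\Delta}\|\bar d\|^2.\qquad∎$$

For the lower bounds, let $\mathcal V_1$ be the first $\lfloor n/2\rfloor$ agents and $\mathcal V_2$ the next $\lfloor n/2\rfloor$. Put $\mu=\lfloor n/2\rfloor/n\in[1/3,1/2]$. Given a convex function $h$ and a linear function $\xi$, we define two inputs, each held constant during a block.

- The *decoy* $\xi$ gives the loss $h+\xi$ to $\mathcal V_1$, $h-\xi$ to $\mathcal V_2$, and $h$ to any remaining agent. The global loss is $h$.
- The *real input* $\xi$ gives $h+\xi$ to $\mathcal V_1$ and $h$ to everyone else. The global loss is $h+\mu\xi$.

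Fix the seed and the history before a block. The block is *quiet* for a pair $\xi^+,\xi^-$ if none of the three decoys $0,\xi^+,\xi^-$ causes a broadcast in it.

**Lemma 3.** Suppose a quiet block receives the real input $\xi\in\{\xi^+,\xi^-\}$. Then the agents in $\mathcal V_1$ act as under the decoy $\xi$, and the other agents act as under the decoy $0$.

*Proof.* Use induction on the iteration. As long as nobody has broadcast, each agent has exactly the information it has under the stated decoy. It therefore makes the same decision and stays silent. ∎

**Lemma 4.** Let $K\le T/50$, let $a_1,\dots,a_K>0$ have sum $A$, and let $G:\mathbb B\to\mathbb R$. Suppose each $s\in\{\pm1\}^K$ determines points $u_k$ and $(q+2)$-Lipschitz linear functions $\ell_k$, where $\ell_k$ depends only on $s_1,\dots,s_k$. Suppose that for all $x\in\mathbb B$,
$$\ell_k(x)-\ell_k(u_k)+[G(x)]_+\ge\psi_k(x)-\frac{a_k}{16},\qquad\psi_k(x):=a_k-s_kx^{(k)}+\big[|x^{(k)}|-a_k\big]_+.\tag{A.2}$$
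Then every randomized protocol with budget $K$ has an instance with $1$-Lipschitz linear losses, and a benchmark that passes through $u_1,\dots,u_K$ in order, such that
$$\mathbb E\Big[\text{Net-Reg}(y_{[T]})+\frac1{n(q+2)}\sum_{i,t}[G(x_{i,t})]_+\Big]\ge\frac{TA}{2400(q+2)K}.\tag{A.3}$$

*Proof.* We draw a random instance. Use blocks of length $\Delta=\lfloor T/(50K)\rfloor\ge T/(100K)$, arranged in $K$ stages. Stage $k$ has $N_k=2\lceil24Ka_k/A\rceil$ blocks, so there are at most $50K$ blocks in total. Leftover iterations have zero losses.

Draw $s$ uniformly. In stage $k$, take $h=0$, and let $\xi^\pm$ be the two values of $\ell_k/(q+2)$ for $s_k=\pm1$. One uniformly chosen block $J_k$ of the stage receives the real input $\ell_k/(q+2)$. Each other block receives an independent uniform decoy from $\{0,\xi^+,\xi^-\}$. The benchmark is $u_k$ throughout stage $k$.

Let $M_k$ be the expected number of communication rounds in stage $k$, so that $\sum_kM_k\le K$. Let $\pi_l$ be the probability that block $l$ of the stage is not quiet when all earlier blocks of the stage receive decoys. A uniform decoy in a non-quiet block causes a broadcast with probability at least $1/3$. Hence
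$$M_k\ge\sum_l\Pr(J_k>l)\,\frac{\pi_l}3\ge\frac16\sum_{l\le N_k/2}\pi_l.$$
The real block is therefore quiet with probability
$$1-\frac1{N_k}\sum_l\pi_l\ge\frac12-\frac{6M_k}{N_k}.$$

This event is independent of $s_k$. On it, Lemma 3 shows that at least half of the agents make decisions in that block which do not depend on $s_k$. For such a decision, the mean of $\psi_k$ over $s_k$ is at least $a_k$. In all cases $\psi_k\ge0$, and decoy blocks contribute zero regret.

By (A.2), the left side of (A.3), averaged over the instance, is at least
$$\frac{\mu\Delta}{q+2}\sum_ka_k\Big(\frac14-\frac{3M_k}{N_k}-\frac1{16}\Big)\ge\frac{\mu\Delta A}{8(q+2)},$$
because $a_k/N_k\le A/(48K)$. Some instance is at least as bad as this average. ∎

## Appendix B. Proof of Theorem 1

We have $2D\le\Delta\le3DT/K$, so $N\ge K/(3D)\ge2$. There are at most $N\le K/(2D)$ exchanges, each of $2D$ rounds, so the budget is respected. For the analysis we apply Steps 2 and 3 after every complete block, even if the exchange would end after time $T$.

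**(i) Regret.** Call a cut *shallow* if $\delta\le152\tau$, and *deep* otherwise. By Lemma 1, a deep cut decreases $\Phi$ by at least $\Delta\delta^2/(8\tau)$. Each copy starts with $\Phi\le2\Delta/\tau_0$. Summing Lemmas 1 and 2 over both copies gives
$$\text{Net-Reg}+\frac\Delta8\sum_{\rm deep}\frac{\delta^2}\tau\le\frac{4\Delta}{\tau_0}+T\Big(\varepsilon+\frac{\tau_0}{2\Delta}+8\min\{L\tau_0^2,\tau_0\}\Big)+19\Delta\sum_{\rm shallow}\delta.\tag{B.1}$$

Consider a cut that changes $\tau$ to $\tau^+$. Since $\delta\ge\tau$ and $\gamma\ge1$,
$$\delta\le\delta^\gamma\tau^{1-\gamma}=\frac{16}\sigma(\tau-\tau^+)\tau^{-\gamma}\le\frac{16}\sigma\int_{\tau^+}^\tau r^{-\gamma}\,dr.$$
Within one copy, these intervals of integration do not overlap. A shallow cut has $\tau^+\ge\tau/2\ge\varepsilon/304$. Therefore
$$\sum_{\rm shallow}\delta\le\frac{32}\sigma\int_{\varepsilon/304}^1r^{-\gamma}\,dr=\mathcal O\big(N\,\Gamma_q(N)\big).\tag{B.2}$$

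Note that $1/(N\Sigma_L(N))=\max\{(LN)^{-1/3},N^{-1/2}\}$. The choice of $\tau_0$ thus gives
$$\frac\Delta{\tau_0}\le4\big(\Delta+\sqrt T+T\,\Sigma_L(N)\big),\qquad\frac{T\tau_0}\Delta\le\sqrt T,\qquad\min\{L\tau_0^2,\tau_0\}\le\Sigma_L(N).$$
Both $\Delta$ and $T\varepsilon$ are $\mathcal O(T\,\Gamma_q(N))$. Substituting into (B.1) proves (3).

**(ii) Violation.** By Lemma 2, $g_{j,t}(x_{i,t})\le g_{j,t}(x_{j,t})+4\tau$. In a complete block, this is at most $\varepsilon$ unless the block produces a private cut, in which case it is at most the depth of that cut. In an incomplete last block, $g_{j,t}(x_{i,t})\le2$. Hence
$$\text{Net-CCV}\le\sqrt n\Big(T\varepsilon+2\Delta+\Delta\sum_{\rm private}\delta\Big).\tag{B.3}$$

Shallow cuts are covered by (B.2). The right side of (B.1) is $\mathcal O(T)$ and $\text{Net-Reg}\ge-2T$, so $\sum_{\rm deep}\delta^2/\tau=\mathcal O(N)$. A deep cut with $\tau\le\varepsilon^2$ has
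$$\delta\le\delta^2/\varepsilon\le\varepsilon\,\delta^2/\tau.$$
The depths of these cuts therefore sum to $\mathcal O(N\varepsilon)$.

For the cuts with $\tau>\varepsilon^2$, the inequality $\sigma\delta^\gamma/16\le\log(\tau/\tau^+)$ telescopes to $\sum\delta^\gamma=\mathcal O(\log N)$. At most $N$ cuts are private. By Hölder's inequality, the depths of the private cuts with $\tau>\varepsilon^2$ sum to $\mathcal O(N^{1-1/\gamma}(\log N)^{1/\gamma})$. Substituting the three estimates into (B.3) proves (4). ∎

## Appendix C. Proof of Theorem 2

**(i)** Index the coordinates by $0,1,\dots,K$. Put $\phi(x)=\|x\|^q$ and
$$G(x)=\phi(x)+\max_{k\in[K]}\big[|x^{(k)}|-a_k\big]_+-x^{(0)},\qquad g^*=\frac G{q+2}.$$
By [19, Lemma 4],
$$\phi(y)\ge\phi(x)+\langle\nabla\phi(x),y-x\rangle+2^{2-q}\|y-x\|^q.$$
Hence $g^*$ is curved.

Partition $[K]$ into consecutive batches $I$. The choices below will satisfy $r_I:=(\sum_{k\in I}a_k^2)^{1/2}\le1/2$. Then $(2r_I^2)^{q/2}\le r_I$, so by continuity some $z_I\in[0,r_I]$ satisfies $z_I=(z_I^2+r_I^2)^{q/2}$. For $k\in I$ define
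$$u_k=z_I\mathbf e_0+\sum_{l\in I}s_la_l\mathbf e_l,\qquad\omega_k=z_I\mathbf e_0+\sum_{l\in I,\ l<k}s_la_l\mathbf e_l,$$
$$\ell_k(x)=x^{(0)}-\langle\nabla\phi(\omega_k),x\rangle-s_kx^{(k)}.$$
Then $u_k\in\mathbb B$, $\phi(u_k)=z_I$ and $G(u_k)=0$. The vector $\nabla\phi(\omega_k)$ is parallel to $\omega_k$, and hence orthogonal to $u_k-\omega_k$. Therefore
$$\ell_k(u_k)=\phi(u_k)-\langle\nabla\phi(\omega_k),\omega_k\rangle-a_k.$$
Convexity of $\phi$ gives
$$\ell_k(x)+G(x)\ge\phi(\omega_k)-\langle\nabla\phi(\omega_k),\omega_k\rangle+\big[|x^{(k)}|-a_k\big]_+-s_kx^{(k)}.$$
Subtracting shows that (A.2) holds whenever
$$\phi(u_k)-\phi(\omega_k)\le a_k/16.\tag{C.1}$$

We use two choices of the parameters.

(a) For $q=2$, take one batch and $a_k=1/(32k)$. The left side of (C.1) is $\sum_{l\ge k}a_l^2\le2/(1024k)=a_k/16$. Moreover, $A\ge(\log K)/32$.

(b) For any $q\ge2$, take batches of size $m$, the last possibly smaller, and $a_k=a=m^{-1/\gamma}/32$. Then
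$$\phi(u_k)\le(2ma^2)^{q/2}=2^{q/2}32^{1-q}a\le a/16.\tag{C.2}$$

Use (a) if $q=2$, and (b) with $m=K$ if $q>2$. In both cases the benchmark is constant, and the right side of (A.3) is $\Omega(T\,\Gamma_q(K))$. The second term on its left side vanishes when $\mathbb X=\{g^*\le0\}$. It is at most Net-CCV when $g_{i,t}=g^*$.

For the $\sqrt T$ term, give all agents the same loss $\pm x^{(0)}$, with a fresh uniform sign at each iteration. Every protocol has expected loss zero. Since $0$ and $\mathbf e_0$ are feasible, Khintchine's inequality gives expected regret at least $\sqrt{T/8}$, whatever the budget. Taking the worse of the two instances proves (i).

**(ii)** Use $m=4K$ blocks of length $\Delta=\lfloor T/m\rfloor$, independent uniform signs $s_k$, and $a=m^{-1/\gamma}/32$. In block $k$, agent 1 has the constraint
$$g_{1,t}(x)=\frac{\|x\|^q+a/2-s_kx^{(k)}}{q+2}.$$
All other constraints equal $(\|x\|^2-1)/2$. The computation in (C.2) shows that $a\sum_ks_k\mathbf e_k$ is feasible.

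Let $\pi_k$ be the probability of a broadcast in block $k$, so that $\sum_k\pi_k\le K$. With probability at least $1-2\pi_k$ over the seed and the earlier signs, neither value of $s_k$ causes a broadcast in the block. The decisions of agents $2,\dots,n$ in the block then do not depend on $s_k$. Each of these decisions has expected violation at least $a/(2(q+2))$. Thus
$$\mathbb E\,\text{Net-CCV}\ge\frac{a\Delta(m-2K)}{4(q+2)}=\Omega(TK^{-1/\gamma}).$$

**(iii)** Apply Lemma 4 with $a_k=K^{-1/2}$, $\ell_k(x)=-s_kx^{(k)}$, $u_k=s/\sqrt K$ and $G(x)=\max_k[|x^{(k)}|-a_k]_+$. The function $G$ vanishes on the box, and $A=\sqrt K$. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

Use $2K$ blocks of length $\Delta=\lfloor T/(2K)\rfloor\ge T/(4K)$. We build the instance block by block by simulating the protocol, and we keep a current coordinate $k$, initially $1$. If a block is not quiet, it receives a decoy that causes a broadcast. This happens at most $K$ times. Once the construction stops, all losses are zero.

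**(i)** We may assume $L\le\sqrt K$, since $\Sigma_L(K)$ is constant for larger $L$. Put $a=(LK)^{-1/3}$ and $m=\lfloor a^{-2}\rfloor$. Then $a\le1$, $La\le1$ and $1/(2a^2)\le m\le K$. Define
$$H(r)=\int_0^r\min\{Lr',1\}\,dr',\qquad h(x)=\tfrac12H\big([|x^{(k)}|-a]_+\big),\qquad\xi^\pm(x)=\mp\tfrac12x^{(k)}.$$
All resulting losses satisfy Assumption 1(iii). The benchmark will have at most $m$ nonzero coordinates, each equal to $\pm a$. It therefore lies in $\mathbb B$ and $h$ vanishes at it, so decoy blocks have nonnegative regret.

In a quiet block, choose a sign $s$ such that, under the decoy $0$,
$$s\sum_t\sum_{i\notin\mathcal V_1}x_{i,t}^{(k)}\le0.$$
Let $E$ be the mean of $[|x_{i,t}^{(k)}|-a]_+$ over $i\in\mathcal V_1$ and over the block, under the decoy $\xi^s$.

- If $E\ge a/2$, use the decoy $\xi^s$. By Jensen's inequality, the block has regret at least $\frac12\mu\Delta H(a/2)=\mu\Delta La^2/16$.
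- If $E<a/2$, use the real input $\xi^s$, set $u^{(k)}=sa$, and advance $k$. By Lemma 3, the block has regret at least $\frac12\mu\Delta\,(a-\mu(a+E))\ge\mu\Delta a/8$.

Stop after $m$ real inputs. If this happens, the regret is at least $m\mu\Delta a/8\ge\mu\Delta/(16a)$. Otherwise at least $K$ blocks are quiet, and each has regret at least $\mu\Delta La^2/16$. Since $KLa^2=1/a$, the total is again at least $\mu\Delta/(16a)$. This is at least $TL^{1/3}K^{-2/3}/192$.

**(ii)** Take $h=0$ and $\xi^\pm(x)=\mp x^{(k)}$. In each of the first $K$ quiet blocks, choose $s_k$ with $s_k\sum_tx_{n,t}^{(k)}\le0$ under the decoy $0$. Use the real input $\xi^{s_k}$ and advance $k$. By Lemma 3, agent $n$ has nonnegative total global loss. The point $s/\sqrt K$ has total loss $-\mu\Delta\sqrt K\le-T/(12\sqrt K)$. ∎

**Proof of Corollary 1.** Combine Theorems 1–3. If $K>T/50$, all terms are $\mathcal O(\sqrt T)$, and the $\sqrt T$ lower bound holds for every budget. If $L<1/K$, then $\Sigma_L(K)=\mathcal O(\Gamma_q(K))$.

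For the upper bound on a box, run Algorithm 1 without cuts, with $\tau_0=N^{-1/2}/4$ and $\varepsilon=2\tau_0$. The inequality in Lemma 2 then needs no curvature, and (B.1) gives $\mathcal O(T/\sqrt N)$. ∎

## Appendix E. Proof of Theorem 4

**(i)** Put $\rho=(P\log N/N)^{1/(2q-1)}$. We may assume $\rho\le1$, since the regret is always at most $2T$. Use the blocks and the two copies of Theorem 1, and pad the last block with zero losses. Write $f_{i,t}(x)=\langle c_{i,t},x\rangle$. After every block, the agents exchange their sums of $c_{i,t}$ over that block. We analyze one copy and number its blocks consecutively.

*Reduction to one learner.* Given a common center $v_b\in\mathbb X$ for block $b$, agent $i$ plays
$$x_{i,t}=v_b+\frac{g_0(v_b)}\Delta\sum_{t'<t,\ t'\in\text{block }b}c_{i,t'}.$$
This point lies in $\mathbb X$ by (2). Let $\bar c_t=\frac1n\sum_ic_{i,t}$, let $C_b$ be the mean of $\bar c_t$ over the block, and put
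$$F_b(v)=\langle C_b,v\rangle+\tfrac12\|C_b\|^2g_0(v).$$
Within the block,
$$2\sum_{t'<t}\langle\bar c_t,\bar c_{t'}\rangle=\Delta^2\|C_b\|^2-\sum_t\|\bar c_t\|^2,$$
so the network loss is at most $\Delta F_b(v_b)+1/4$. Let $u_b$ be the first benchmark point of the block. Since $g_0(u_b)\le0$, the regret of the copy is at most
$$\Delta\sum_b\big(F_b(v_b)-F_b(u_b)\big)+\Delta P+N.\tag{E.1}$$

*Quadratic surrogates.* An auxiliary learner outputs $z_b\in2\mathbb B$, and we set $v_b=\mathcal P_{\mathbb X}(z_b)$. Let $\nu_b$ be the unit vector along $z_b-v_b$, or $0$ if $z_b=v_b$. Put
$$d_b=C_b+\tfrac12\|C_b\|^2\partial g_0(v_b),\qquad\sigma'=\sigma\rho^{q-2},\qquad\lambda_b=\sigma'\|C_b\|^2.$$
In the manner of [17], the learner is given the loss
$$Q_b(z)=\big\langle d_b+\|d_b\|\nu_b,\ z-v_b\big\rangle+\tfrac{\lambda_b}2\|z-v_b\|^2.$$
We have $Q_b(z_b)\ge0$ and $\langle\nu_b,u_b-v_b\rangle\le0$. Together with (1) and (A.1), these give
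$$F_b(v_b)-F_b(u_b)\le Q_b(z_b)-Q_b(u_b)+\rho^q.\tag{E.2}$$
On $2\mathbb B$ we have $\|\nabla Q_b\|\le5\|C_b\|$ and $\nabla^2Q_b=\lambda_bI$. Hence $Q_b$ is $(\sigma'/25)$-exp-concave.

*Regret on intervals.* Start projected gradient descent on $2\mathbb B$ at block $b_0$, with step size $1/\Lambda_b$, where $\Lambda_b=1+\sum_{j=b_0}^b\lambda_j$ [18]. The distance terms telescope, so its static regret is at most
$$8+\sum_b\frac{25\lambda_b}{2\sigma'\Lambda_b}=\mathcal O(\log N/\sigma').$$

The Follow-the-Leading-History scheme [16] starts one base learner at each time and plays a convex combination of them. For $\eta$-exp-concave losses and at most $N$ steps, its loss on any interval exceeds that of the learner started at the left endpoint by $\mathcal O(\log N/\eta)$. We take this scheme as the auxiliary learner. Its static regret over $2\mathbb B$ is then $\mathcal O(\rho^{2-q}\log N)$ on every interval.

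*A piecewise constant benchmark.* Greedily partition the blocks into at most $1+P/\rho$ intervals, within each of which $(u_b)$ has path-length at most $\rho$. On one such interval $[b_0,b_1]$, let
$$S_b=\sum_{j=b}^{b_1}\nabla Q_j(u_j),$$
and let $b^*$ maximize $\|S_b\|$. Summation by parts gives
$$\sum_b\langle\nabla Q_b(u_b),u_{b_0}-u_b\rangle=-\sum_{b>b_0}\langle S_b,u_b-u_{b-1}\rangle\le\rho\|S_{b^*}\|.$$
Set $u_b'=u_{b_0}$ for $b<b^*$, and $u_b'=u_{b_0}-\rho S_{b^*}/\|S_{b^*}\|$ for $b\ge b^*$, with no shift if $S_{b^*}=0$. The shift cancels the bound above, so
$$\sum_b\langle\nabla Q_b(u_b),u_b'-u_b\rangle\le0.$$
Moreover, $u'_b\in2\mathbb B$ and $\|u_b'-u_b\|\le2\rho$. Since $Q_b$ is quadratic, replacing $u_b$ by $u_b'$ costs at most $2\lambda_b\rho^2\le\rho^q$ per block.

The sequence $(u_b')$ has at most $2(1+P/\rho)$ constant pieces. Applying the interval bound to each piece and using (E.2),
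$$\sum_b\big(F_b(v_b)-F_b(u_b)\big)=\mathcal O\big(P\rho^{1-q}\log N+N\rho^q\big)=\mathcal O(N\rho^q).$$
Finally, $P\log N\le N\rho^q$, and $K\le\sqrt T$ gives $N\le\Delta$. Hence (E.1) is $\mathcal O(T\rho^q)$. For $q=2$ we have $\sigma'=\sigma$, so the protocol does not use $\rho$ or $P$.

**(ii)** Use choice (b) of Appendix C with
$$m=\big\lceil(K/P)^{(2q-2)/(2q-1)}\big\rceil.$$
The benchmark changes at most $K/m$ times, each time by at most $2\sqrt{2m}\,a\le m^{1/2-1/\gamma}$. Its path-length is therefore at most $Km^{-(2q-1)/(2q-2)}\le P$. On $\mathbb X=\{g^*\le0\}$, Lemma 4 gives expected regret $\Omega(Ta)=\Omega(T(P/K)^{q/(2q-1)})$. ∎
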